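# Attaining the Cramér–Rao Bound with Constant Memory: A Nested Preconditioned Observer for Regular Nonlinear Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Iteratively Preconditioned Gradient-Descent (IPG) observer is local and assumes exact measurements. We ask how well a Newton-type observer can reject measurement noise. For smooth autonomous discrete-time systems without process noise, we construct a randomized observer that stores a fixed number of reals, does a fixed amount of work per sample, and uses only first derivatives. The noise is independent, isotropic and sub-Gaussian, of any unknown level. No initial estimate is needed, but the trajectory must be uniformly observable and lie inside a known compact set. If the Cramér–Rao bound decays uniformly like $1/k$ and nearby trajectories satisfy a curvature bound, then for a sufficient nesting depth the error tends to zero almost surely, with mean square $O(1/k)$. Given the curvature bound and Gaussian noise, the decay condition is necessary for any estimator to have this rate uniformly near the trajectory. For a class of trajectories that we call regular, and locally invertible dynamics, the error covariance equals the Cramér–Rao bound up to $o(1/k)$. This class includes nondegenerate integrable motion, KAM tori with twist, and nondegenerate stable limit cycles with unknown parameters.

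## I. Introduction

We study state estimation for the nonlinear system
$$x_{k+1}=F(x_k),\qquad y_k=h(x_k)+v_k,\qquad k\ge0, \tag{1}$$
with state $x_k\in\mathbb R^n$ and measurement $y_k\in\mathbb R^p$. Unknown constant parameters may be included in the state. The $v_k$ are independent and identically distributed sub-Gaussian vectors with mean zero and covariance $\sigma^2I$. The observer can evaluate $F$, $h$ and their Jacobians, and it knows a compact set $\mathcal O$ containing the trajectory. It does not know $\sigma$.

The Newton observer of Moraal and Grizzle [3] inverts the map from a state to its next $N$ outputs. In the IPG observer, Chakrabarti and Chopra [2] replaced the inverse Jacobian by an iteratively updated preconditioner, and reported better behavior under noise. They later analyzed local convergence for exact measurements and left the effect of noise open [1].

Existing results on noise fall into three groups.

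- Robustness theorems for nonlinear observers bound the error by a quantity that stays positive under persistent noise [4], [5]. For state-affine systems, tuning can make it arbitrarily small under independence and excitation conditions [6]. The classical stability and efficiency theorems for the extended Kalman filter require small noise [7], [8].
- Recursive estimators can attain the Cramér–Rao bound in stationary statistical models [9], [10] and in identification with exponentially stable predictors [11]. The local theory of online learning for nonlinear systems in [12] also assumes contraction. This excludes an oscillator of uncertain frequency, whose sensitivities grow without bound.
- Batch fitting is consistent for model families of zero entropy [13], and efficient for explicit signals such as chirps [14]. These methods keep the data.

Growing sensitivities create a specific obstacle. After $S$ samples, the state of an oscillator is uncertain by about $S^{-1/2}$. A straight correction of that size, tangent to a curved level set of the frequency, changes the frequency by about $S^{-1}$. Over the next $S$ samples this causes a phase error of order one. The effect is familiar in orbit determination [15]. In regression terms, the problem has small intrinsic curvature and large parameter-effects curvature [16].

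We remove this obstacle without knowing better coordinates. After computing a correction, the observer treats its own linear prediction as a new signal to be tracked. This second problem is quadratically smaller, and its data can be regenerated from two vectors. The construction is nested $d$ times.

To define the observer, let $J_j(w)=DF^j(w)$ and $\Phi_j(w)=D(h\circ F^j)(w)$, where $F^j$ is the $j$-th iterate. Put
$$G_S(w)=\sum_{j=0}^{S-1}\Phi_j(w)^\top\Phi_j(w),\qquad W_S(w)=\sum_{j=0}^{S}\frac{J_j(w)^\top J_j(w)}{j+1}\succeq I .$$
Given an estimate $w$ of $x_t$, called a *reference*, the preconditioner and the gradient step are
$$K_S(w)=\big(G_S(w)+S^{2/3}W_S(w)\big)^{-1},\qquad \xi_{t,S}(w)=K_S(w)\sum_{j=0}^{S-1}\Phi_j(w)^\top\big(y_{t+j}-h(F^jw)\big). \tag{2}$$

**Nested step.** Let $S$ be a power of two, and set $R_0(w,\xi,S)=w+\xi$. For $d\ge1$, define $R_d(w,\xi,S)$ as follows. Write $\bar w_j=F^jw+J_j(w)\xi$ and start from $u=w+\xi$. For $S'=1,2,4,\dots,S$, execute
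$$\zeta=W_{S'}(u)^{-1}\sum_{j=0}^{S'}\frac{J_j(u)^\top(\bar w_j-F^ju)}{j+1},\qquad u\leftarrow R_{d-1}(u,\zeta,S'). \tag{3}$$
Return the last $u$. This step reads no measurements.

**Refinement.** Let $w$ be a reference for time $t$. During $S$ samples, compute $\xi=\xi_{t,S}(w)$. During the next $S$ samples, compute
$$\operatorname{Ref}(w,S)=F^S\big(R_d(F^Sw,\,J_S(w)\xi,\,S)\big),$$
which is a reference for time $t+2S$.

**Epochs.** Let $t_0=0$. Epoch $i\ge1$ uses $m=i^2$ and $T=2^m$, and lasts from $t_{i-1}$ to $t_i=t_{i-1}+(5m^3+4)T$. It begins with $m^3$ consecutive trials. Each lasts $5T$ samples and has three steps.

1. Draw $l$ uniformly from $\{1,\dots,m\}$, wait $2^{l+1}$ samples, and draw a reference uniformly from $\mathcal O$.
2. Refine it with $S=2^l,2^{l+1},\dots,T$.
3. Propagate it by $F$ for $T$ samples. Its score is the mean squared output residual, or $+\infty$ if it leaves $\mathcal O$.

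Only the reference with the lowest score so far is kept and propagated. After the last trial it is refined twice with $S=T$, which gives a reference $w_i$ for time $t_i$.

**Estimate.** For $i\ge1$ and $t_{i+1}\le k<t_{i+2}$, put $\tau(k)=t_i$, $S=k-t_i$, and
$$\hat x_k=F^Sw_i+J_S(w_i)\,\xi_{t_i,S}(w_i). \tag{4}$$
If this point lies outside $\mathcal O$, or if $k<t_2$, output a preset point of $\mathcal O$. Note that $\tau(k)/k\to0$.

We call this the *nested preconditioned gradient (NPG) observer*. Its only tuning parameter is the depth $d$.

**Summary of Our Contributions:** All results concern (1), for a bounded, uniformly observable trajectory of a $C^2$ system (Assumptions 1–2).

- Under a decay condition on the Cramér–Rao bound and a curvature bound (Assumptions 3–4), the NPG observer of sufficient depth converges almost surely at every noise level, with mean-square error $O(1/k)$ (Theorem 1).
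- Regular trajectories, defined in Section II-B, satisfy both conditions, and $d=3$ suffices. If $DF$ is invertible along the trajectory, the observer attains the Cramér–Rao bound for the whole measurement record up to $o(1/k)$ (Theorem 2).
- For Gaussian noise and under the curvature bound, the decay condition holds whenever some estimator has mean-square error $O(1/k)$ uniformly near the trajectory (Theorem 3).

To our knowledge, no earlier observer combines global convergence, bounded memory and work, and asymptotic efficiency on this class.

Several ingredients are borrowed. Step (2) is a regularized scoring step on fresh data, in the tradition of [9], [10]. Updating a reference trajectory is standard in orbit determination [17], and gradual lengthening of the window is the quasi-static method of [18]. Parameter-effects curvature has been corrected with higher derivatives in [19], [20]. What we add is the recursion (3), its accuracy on arbitrarily long windows, and the resulting theorems.

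## II. Assumptions and Prior Results

### A. Assumptions

Define
$$\|\xi\|_{w,S}=\max_{0\le j\le S}\|J_j(w)\xi\|,\qquad \Delta_S(w,w')=\max_{0\le j\le S}\|F^jw'-F^jw\|,$$
$$E_S(w,\xi,w')=\max_{0\le j\le S}\|F^jw'-F^jw-J_j(w)\xi\|.$$
We call $(J_j(w)\xi)_j$ a *tangent sequence* at $w$, and $(F^jw'-F^jw)_j$ a *chord*. Below, $\rho,\Lambda,\Gamma,\gamma$ are positive constants and $N\ge1$, $k_0\ge0$ are integers. The observer does not use them.

**Assumption 1.** $F$ and $h$ are $C^2$ on $\mathbb R^n$. The compact set $\mathcal O$ contains the closed ball of radius $\rho$ about every $x_k$.

**Assumption 2.** The map $H=(h,h\circ F,\dots,h\circ F^{N-1})$ satisfies $\|w-x_k\|\le\Lambda\|H(w)-H(x_k)\|$ for all $w\in\mathcal O$ and $k\ge0$.

By compactness, Assumption 2 holds if $H$ is an injective immersion on $\mathcal O$, as in [1], [3]. We need neither $n=Np$ nor a condition on the eigenvalues of $DH$. Letting $w\to x_k$ gives $G_N(x_k)\succeq\Lambda^{-2}I$. For $k\ge t+N$ we can therefore define
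$$P_{t,k}=J_{k-t}(x_t)\,G_{k-t}(x_t)^{-1}J_{k-t}(x_t)^\top .$$
For Gaussian noise, $\sigma^2P_{t,k}$ is the Cramér–Rao bound for estimating $x_k$ from $y_t,\dots,y_{k-1}$. We keep this name for other noise laws.

**Assumption 3.** $\|P_{t,t+S}\|\le\Gamma/S$ for all $t\ge k_0$ and $S\ge N$.

**Assumption 4.** Let $t\ge k_0$, $S\ge1$ and $\Delta_S(w,x_t)\le\rho$.

(i) If $\Delta_S(w,w')\le\rho$, some $\xi$ satisfies $E_S(w,\xi,w')\le\gamma\Delta_S(w,w')^2$.

(ii) If $\|\xi\|_{w,S}\le\rho$, some $w'$ satisfies $E_S(w,\xi,w')\le\gamma\|\xi\|_{w,S}^2$.

Assumption 4 bounds the curvature of the manifold of trajectory segments, uniformly in their length. Part (i) is a sup-norm version of Federer's condition for positive reach [21]. The assumption does not require $w'=w+\xi$, and it allows $D^2F^j$ to be unbounded in $j$.

Throughout, $C,c>0$ and the constants in $O(\cdot)$ may depend on the system, its trajectory, the noise law and $d$. They never depend on times or window lengths. By Assumption 1, $F$, $h$ and $Dh$ are uniformly Lipschitz on the balls about the $x_k$. Let $L\ge1$ be such a constant for $F$.

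For a sequence $(\xi_j)$, define the seminorm
$$\mathcal N_S(\xi_\cdot)=\max_{1\le l\le S}\Big(\frac1l\sum_{j<l}\|\xi_j\|^2\Big)^{1/2}.$$
It is at most $\max_{j\le S}\|\xi_j\|$, and its square is at most $\sum_{j\le S}\|\xi_j\|^2/(j+1)$.

**Lemma 1.** Suppose Assumptions 1–3 hold. There is $a\ge0$ such that, for $t\ge k_0$ and $\xi_j=J_j(x_t)\xi$:

(a) $\|\xi\|_{x_t,S}\le C\mathcal N_S(\xi_\cdot)$ for $S\ge1$;

(b) $\|\xi_j\|^2\le CS^{-1}\xi^\top G_S(x_t)\xi$ for $N\le S\le j\le2S$;

(c) $\|\xi\|_{x_t,S'}\le C(S'/S)^a\|\xi\|_{x_t,S}$ for $1\le S\le S'$.

*Proof.* Put $g_j=\xi^\top G_j(x_t)\xi$ and $s_j=\sum_{l<j}\|\xi_l\|^2$. Assumption 3 says that $\|\xi_j\|^2\le\Gamma g_j/j$ for $j\ge N$. Hence $g_{j+1}\le(1+C/j)g_j$, which gives (b).

Since $g_j\le Cs_j$ and $DF$ is bounded along the trajectory, $\|\xi_j\|^2\le C_1s_j/j$ for all $j\ge1$, with some $C_1\ge1$. This gives (a). It also gives $s_{j+1}\le(1+C_1/j)s_j$, so $s_j\le C(j/S)^{C_1}s_S$ for $j\ge S$. As $s_S\le S\|\xi\|_{x_t,S}^2$, part (c) holds with $a=(C_1-1)/2$. ∎

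We call any $a\ge0$ satisfying (c) a *growth exponent*. The next lemma transfers these estimates to nearby trajectories.

**Lemma 2.** Suppose Assumptions 1–4 hold, and fix $b>a$. There is $\rho_1\in(0,\rho]$ such that the following hold whenever $t\ge k_0$, $S\ge1$ and $\eta:=\Delta_S(w,x_t)\le\rho_1$.

(a) There is an invertible matrix $\Pi$ with $\max_{j\le S}\|J_j(w)\Pi\xi-J_j(x_t)\xi\|\le C\eta\|\xi\|_{x_t,S}$ for all $\xi$.

(b) $\|\xi\|_{w,S}^2\le C\xi^\top W_S(w)\xi$ for all $\xi$.

(c) If $1\le S_0\le S$ and $(S/S_0)^b\Delta_{S_0}(w,w')\le\rho_1$, then $\Delta_S(w,w')\le C(S/S_0)^b\Delta_{S_0}(w,w')$.

*Proof.* (a) We may assume $\eta>0$. By Auerbach's lemma [22], the norm $\|\cdot\|_{x_t,S}$ has a basis of unit vectors $e_1,\dots,e_n$ whose coordinate functionals have norm one. Assumption 4(ii) at $x_t$ gives points $w_l$ with
$$F^jw_l-x_{t+j}=\eta J_j(x_t)e_l+O(\eta^2),\qquad j\le S.$$
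Apply Assumption 4(i) at $w$ to $w_l$ and to $x_t$, and subtract. This gives $\xi_l$ with $F^jw_l-x_{t+j}=J_j(w)\xi_l+O(\eta^2)$. Set $\Pi e_l=\xi_l/\eta$. The bound follows by expanding $\xi$ in the basis. It forces $\Pi$ to be injective when $C\eta<1$.

(b) By part (a) and Lemma 1(a),
$$\|\xi\|_{x_t,S}\le C\mathcal N_S(J_\cdot(w)\Pi\xi)+C\eta\|\xi\|_{x_t,S}.$$
For small $\eta$ the last term is absorbed, and $\|\Pi\xi\|_{w,S}\le2\|\xi\|_{x_t,S}$. Now bound $\mathcal N_S^2$ by the weighted sum.

(c) Let $C_0$ be the constant in Lemma 1(c). Choose an integer $M\ge2$ with $2C_0M^a\le M^b$. Suppose first that $w$ and $w'$ are both within a small distance $r$ of $x_t$ in $\Delta_{S'}$, and write $\Delta=\Delta_{S'}(w,w')$. By Assumption 4(i) and part (a), their chord is within $Cr\Delta$ of a tangent sequence at $x_t$. For $S''\le S'\le MS''$, it follows that
$$\Delta\le C_0M^a\big(\Delta_{S''}(w,w')+Cr\Delta\big)+Cr\Delta .$$
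Fix $r$ small enough that this implies $\Delta\le M^b\Delta_{S''}(w,w')$. Iterating, we get
$$\Delta_{S'}(w,w')\le M^b(S'/S_0)^b\Delta_{S_0}(w,w'). \tag{5}$$

Now take $\rho_1\le r/(1+LM^b)$. We show by induction on $S'=S_0,\dots,S$ that $\Delta_{S'}(w',x_t)\le r$. At $S_0$ this distance is at most $2\rho_1$. If the claim holds at $S'<S$, then (5) gives $\Delta_{S'+1}(w',x_t)\le\rho_1+LM^b\rho_1\le r$. So (5) applies with $S'=S$. ∎

### B. Regular Trajectories

We call the trajectory *regular* if, for $k\ge k_0$, there are charts $\chi_k$ with $\chi_k(x_k)=0$ in which $\chi_{k+1}\circ F\circ\chi_k^{-1}$ has the form
$$\theta^+=\theta+B\omega+Q_k(\theta,\omega)[\omega,\omega],\qquad \omega^+=\omega+Q'_k(\theta,\omega)[\omega,\omega],\qquad z^+=g_k(\theta,\omega,z). \tag{6}$$
Here $B$ is a fixed injective matrix, and $Q_k,Q_k'$ take values in bilinear maps. We require $g_k(0)=0$ and $\|\partial_zg_k\|\le\mu<1$. The maps $\chi_k^{\pm1},Q_k,Q_k',g_k$ are defined on balls of a fixed radius and are bounded in $C^2$ uniformly in $k$. Any of the three blocks may be absent. The observer does not know the charts.

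The following trajectories of $C^\infty$ systems are regular.

- **Integrable motion:** Near an invariant torus, $F$ is smoothly conjugate to $(\varphi,A)\mapsto(\varphi+\Omega(A),A)$, and $D\Omega$ has constant rank. By the constant rank theorem, there are coordinates $A=(\omega,A')$ in which $\Omega$ is an immersion of $\omega$ alone. Take $\theta=(\varphi,A')$ and center the coordinates at $x_k$. For analytic $\Omega$, the rank condition excludes only a null set of tori.
- **KAM tori with twist:** $F$ samples a Hamiltonian flow, and the trajectory lies on a torus $A=0$ with Birkhoff normal form $\Omega^\top A+\frac12A^\top MA+O(\|A\|^3)$, where $M$ is invertible [23]. Take $\theta$ to be the centered angles and $\omega=A$. The system need not be integrable.
- **Attractors with unknown parameters:** $F$ samples a differential equation with its parameters appended to the state. The trajectory tends to a hyperbolic stable equilibrium or limit cycle. For a cycle, the frequency either has nonzero gradient in the parameters or is locally independent of them. The asymptotic phase is smooth jointly in state and parameters [24], and together with the parameters it evolves as in the first example. Take $z$ along the isochrons, in a Lyapunov metric. For an equilibrium, $\theta$ is the parameter deviation and $\omega$ is absent.

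### C. Prior Results

We use two standard facts from probability and statistics.

**Concentration** [25, Ch. 2]. Let $V$ stack $S$ consecutive noise vectors, and let $M$ be a deterministic matrix with at most $n$ rows. Then
$$\Pr\big(\|MV\|>r\|M\|\big)\le Ce^{-cr^2},\qquad \Pr\big(\big|\|V\|^2-Sp\sigma^2\big|>\sqrt S\log S\big)\le Ce^{-c\log^2S}. \tag{7}$$
We write $\pi_S$ for any bound of the form $Ce^{-c\log^2S}$. A union of polynomially many events with such a common bound has a bound of the same form.

**Two-point bound** [26, Thm. 2.2]. Suppose that under hypothesis $i\in\{0,1\}$ the data have the Gaussian law with mean $m_i$ and covariance $\sigma^2I$, and the target is $z_i$. Every estimator $\phi$ satisfies
$$\max_i\mathbb E_i\|\phi-z_i\|^2\ge\tfrac1{16}\|z_0-z_1\|^2\exp\big(-\|m_0-m_1\|^2/(2\sigma^2)\big). \tag{8}$$

## III. Convergence of the NPG Observer

In this section Assumptions 1–4 hold, and $b>a$ and $\rho_1$ are as in Lemma 2. Our main lemma shows that (3) does almost as well as the point whose existence is asserted in Assumption 4(ii).

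**Lemma 3.** Let $d\ge1$ and $\alpha>0$ satisfy $2^d\alpha>b$, and let $T$ be sufficiently large. Suppose that $S\le T$ is a power of two, $t\ge k_0$, $\Delta_S(w,x_t)\le2^{-d-1}\rho_1$, and $\|\xi\|_{w,S}\le\eta\le T^{-\alpha}$. Then
$$E_S\big(w,\xi,R_d(w,\xi,S)\big)\le C\eta^2\sqrt{\log T}.$$

*Proof.* By Assumption 4(ii), there is $w^*$ with $\|F^jw^*-\bar w_j\|\le\gamma\eta^2$ for $j\le S$. In particular, $\Delta_1(w+\xi,w^*)\le C\eta^2$. Lemma 2(c) at $w^*$ then bounds the plain step:
$$E_S(w,\xi,w+\xi)\le CS^b\eta^2. \tag{9}$$
The derivation of (9) needs only $\Delta_S(w,x_t)\le\rho_1/2$, $\|\xi\|_{w,S}\le\eta$, and $S^b\eta^2$ below a fixed constant.

We use induction on $d$. Let $\kappa=C_1\sqrt{\log T}$, with $C_1$ chosen below. We claim that after the pass of (3) with window $S'$,
$$\Delta_{S'}(u,w^*)\le\kappa\eta^2. \tag{10}$$

Before this pass, $\Delta_{S'}(u,w^*)\le C\kappa\eta^2$. For $S'=1$ this was shown above. For later passes it follows from (10) at $S'/2$ and Lemma 2(c). For large $T$ we therefore also have $\Delta_{S'}(u,x_t)\le2^{-d}\rho_1$.

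Assumption 4(i) at $u$ gives $\zeta^*$ with
$$\|\zeta^*\|_{u,S'}\le C\kappa\eta^2,\qquad E_{S'}(u,\zeta^*,w^*)\le C\kappa^2\eta^4\le\eta^2 .$$
Thus $\bar w_j-F^ju=J_j(u)\zeta^*+r_j$, where $\|r_j\|\le(\gamma+1)\eta^2$. By (3), the sequence $J_j(u)(\zeta-\zeta^*)$ is the orthogonal projection of $(r_j)$ onto the tangent sequences at $u$, for the weights $1/(j+1)$. Lemma 2(b) now gives
$$\|\zeta-\zeta^*\|_{u,S'}\le C_2\eta^2\sqrt{\log T},$$
where $C_2$ does not depend on $C_1$. Hence $\|\zeta\|_{u,S'}\le\eta':=C\kappa\eta^2$.

Let $u^+=R_{d-1}(u,\zeta,S')$. For large $T$ we have $E_{S'}(u,\zeta,u^+)\le\eta^2$, as follows.

- If $d=1$, then $2\alpha>b$, so $T^b\kappa^2\eta^2\to0$. Estimate (9) applies to $(u,\zeta)$ and gives the bound $CT^b\kappa^2\eta^4\le\eta^2$.
- If $d>1$, choose $\alpha'<2\alpha$ with $2^{d-1}\alpha'>b$. Then $\eta'\le T^{-\alpha'}$, and the induction hypothesis gives the bound $C\eta'^2\sqrt{\log T}\le\eta^2$.

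Adding the three errors, $\Delta_{S'}(u^+,w^*)\le(2+C_2\sqrt{\log T})\eta^2$. This proves (10) with $C_1=C_2+2$. The case $S'=S$ gives the lemma. ∎

Next we analyze the step that uses measurements. Put
$$\xi^\circ_{t,S}=K_S(x_t)\sum_{j<S}\Phi_j(x_t)^\top v_{t+j}.$$
This is the correction that (2) would make from an exact reference.

**Lemma 4.** Let $t\ge k_0$, let $S$ be sufficiently large, and let $w$ be a deterministic point with $\Delta_{2S}(w,x_t)\le\eta\le S^{-1/5}$. With probability at least $1-\pi_S$, the following hold.

(a) For $S\le j\le2S$, we have $\|J_j(x_t)\xi^\circ_{t,S}\|\le CS^{-1/2}\log S$ and
$$\big\|F^jw+J_j(w)\xi_{t,S}(w)-x_{t+j}-J_j(x_t)\xi^\circ_{t,S}\big\|\le CS^{-1/6}\eta\log S.$$

(b) If $S$ is a power of two, $d\ge1$ and $2^d>5b$, then
$$\Delta_{4S}\big(\operatorname{Ref}(w,S),x_{t+2S}\big)\le C\big(S^{-1/6}\eta+S^{-1/2}\big)\log S. \tag{11}$$

*Proof.* (a) Let $\epsilon=S^{-1/6}$, and define the injective linear map
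$$A(w)\zeta=\Big(\big(S^{-1/2}\Phi_j(w)\zeta\big)_{j<S},\ \big(\epsilon(j+1)^{-1/2}J_j(w)\zeta\big)_{j\le S}\Big).$$
Then $\xi_{t,S}(w)=A(w)^\dagger r$, where $\dagger$ denotes the pseudo-inverse and
$$r=\big((S^{-1/2}(y_{t+j}-h(F^jw)))_{j<S},\,0\big).$$

Take $\Pi$ from Lemma 2(a) for the window $2S$. Write $A=A(x_t)$, $J_j=J_j(x_t)$, $\tilde A=A(w)\Pi$ and $\tilde J_j=J_j(w)\Pi$. Lemmas 1(c) and 2(b) give $\|\zeta\|_{x_t,2S}\le C\epsilon^{-1}\|A\zeta\|$. Combine this with Lemma 2(a) and the Lipschitz continuity of $Dh$, and also use Lemma 1(b). For $S\le j\le2S$ we obtain
$$\|(\tilde A-A)\zeta\|+\|(\tilde J_j-J_j)\zeta\|\le C\frac{\eta}{\epsilon}\|A\zeta\|,\qquad \|J_j\zeta\|\le C\|A\zeta\|.$$

Choose a basis of $\mathbb R^n$ in which $A$ is an isometry. The products $J_jA^\dagger$ and $\tilde J_j\tilde A^\dagger=J_j(w)A(w)^\dagger$ do not depend on the basis. Since $\eta/\epsilon\le S^{-1/30}$ is small,
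$$\|J_jA^\dagger\|\le C,\qquad \|J_j(w)A(w)^\dagger-J_jA^\dagger\|\le C\eta/\epsilon. \tag{12}$$

Assumption 4(i) gives $e$ with $x_{t+j}=F^jw+J_j(w)e+O(\eta^2)$ for $j\le2S$. In particular $\|e\|_{w,2S}\le2\eta$. Expanding $h$, we find
$$r=A(w)e+\nu+r',\qquad \nu=\big((S^{-1/2}v_{t+j})_{j<S},0\big),\qquad \|r'\|\le C\eta^2+C\epsilon\eta\sqrt{\log S}.$$
Therefore
$$F^jw+J_j(w)\xi_{t,S}(w)-x_{t+j}=J_j(w)A(w)^\dagger\nu+O\big(\epsilon\eta\sqrt{\log S}\big).$$
Also $J_jA^\dagger\nu=J_j\xi^\circ_{t,S}$. Apply (7) to the two matrices in (12), with a union bound over $j$. Their products with $\nu$ are at most $CS^{-1/2}\log S$ and $CS^{-1/3}\eta\log S$, respectively. This proves (a).

(b) Let $\eta_1=(S^{-1/6}\eta+S^{-1/2})\log S$ and $\xi'=J_S(w)\xi_{t,S}(w)$. By (a), the linear prediction from $(F^Sw,\xi')$ stays within $C\eta_1$ of the true trajectory for $S$ steps. Hence
$$\|\xi'\|_{F^Sw,S}\le\eta+C\eta_1\le2S^{-1/5}.$$
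Apply Lemma 3 with $T=S$ and $b2^{-d}<\alpha<1/5$. The nested step adds an error of at most $C(\eta+\eta_1)^2\sqrt{\log S}\le C\eta_1$. So its output $u$ satisfies $\Delta_S(u,x_{t+S})\le C\eta_1$. Lemma 2(c) extends this bound to the window $5S$, which gives (11). ∎

The last lemma shows that a small average residual can only come from a reference that becomes uniformly close to the true trajectory. The time $s$ is chosen as in Pliss's lemma [27].

**Lemma 5.** There is $\beta_0>0$ with the following property. Let $t\ge k_0$, let $T\ge4N$ be a power of two, and let $0<\beta\le\beta_0$. Suppose that $F^jw\in\mathcal O$ for $j<T$ and
$$D:=\frac1T\sum_{j<T}\|h(F^jw)-h(x_{t+j})\|^2\le\beta^2.$$
Then $\Delta_{T/2}(F^sw,x_{t+s})\le C\beta$ for some $0\le s\le T/4$.

*Proof.* Let $e_j=\|F^jw-x_{t+j}\|$ and $\beta_1^2=4N\Lambda^2\beta^2$. Assumption 2 gives $\sum_{j<3T/4}e_j^2\le\beta_1^2T/4$.

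Choose $s\in[0,3T/4]$ to maximize $\sum_{j<s}e_j^2-\beta_1^2s$. The maximum is nonnegative, so $s\le T/4$. Maximality gives $\sum_{j=s}^{s+l-1}e_j^2\le\beta_1^2l$ for $1\le l\le T/2$. Thus the chord from $x_{t+s}$ to $F^sw$ has $\mathcal N_S\le\beta_1$ for $S\le T/2$.

Let $C_1\ge1$ be the constant in Lemma 1(a), and put $\delta_S=\Delta_S(F^sw,x_{t+s})$. We prove $\delta_S\le2C_1\beta_1$ by induction, starting from $\delta_0\le\beta_1$. The bound at $S-1$ implies $\delta_S\le2LC_1\beta_1$. Assumption 4(i) at $x_{t+s}$ and Lemma 1(a) then yield
$$\delta_S\le C_1(\beta_1+\gamma\delta_S^2)+\gamma\delta_S^2.$$
For small $\beta_0$, the quadratic terms sum to at most $\delta_S/2$. ∎

**Theorem 1.** Suppose Assumptions 1–4 hold, with growth exponent $a$. Let $d\ge1$ satisfy $2^d>5a$. For every noise level $\sigma$, the NPG observer has the following properties.

(i) It stores $O(n^2+np+dn)$ real numbers and $O(d)$ integer counters. Per sample it performs $O(2^d)$ steps, each consisting of an evaluation of $F,h,DF,Dh$ and $O(n^3+pn^2)$ arithmetic operations. It also makes $O(1)$ random draws and membership tests for $\mathcal O$. The constants here are absolute.

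(ii) Almost surely, $\|\hat x_k-x_k\|=O(\sqrt{\log k/k})$.

(iii) Let $S=k-\tau(k)$ and $\Sigma_k=J_SK_SG_SK_SJ_S^\top$, with all matrices evaluated at $x_{\tau(k)}$. Then
$$\mathbb E\big[(\hat x_k-x_k)(\hat x_k-x_k)^\top\big]=\sigma^2\Sigma_k+O(k^{-11/10}),\qquad \Sigma_k\preceq P_{\tau(k),k}.$$
In particular, $\mathbb E\|\hat x_k-x_k\|^2=O(1/k)$.

*Proof.* The sums in (2) and (3) are accumulated in one forward pass, and $\bar w_j$ is regenerated from $(w,\xi)$. Each level of the recursion keeps only $w,\xi,u$ and its counters. If $R_{d-1}$ takes at most $c_{d-1}S$ steps, then $R_d$ takes at most $2(c_{d-1}+O(1))S$ steps. So $R_d$ takes $O(2^dS)$ steps, and these are spread over $S$ samples. At any time, one epoch and at most two sets of sums for (4) are active. This proves (i).

Now fix $b$ with $a<b<2^d/5$. We first treat one trial, then one epoch, and finally the estimate. Each reference is independent of the noise used to refine or score it, so Lemma 4 and (7) apply conditionally on the past. The epoch index $i$ is taken to be large.

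**Part 1:** Choose $l_*\ge2$ so large that, for all $S\ge2^{l_*}$, Lemma 4 applies and the right side of (11) at $\eta=S^{-1/5}$ is at most $S^{-1/3}$. Require also that $\sum_{l\ge l_*}\pi_{2^l}\le1/2$. Note that $S^{-1/3}\le(2S)^{-1/5}$ for these $S$.

There is a radius $r_*>0$, independent of $t$, such that $\|w-x_t\|\le r_*$ implies $\Delta_{2S}(w,x_t)\le S^{-1/5}$ for $S=2^{l_*}$. A trial draws $l=l_*$ and such a point with probability at least $c/m$.

Given this draw, all its refinements obey (11) with probability at least $1/2$, since each one supplies the hypothesis of the next. Its scored reference then stays within $T^{-1/3}$ of the true trajectory throughout the scoring window. Call a trial with this last property successful. The bound holds whatever happened in earlier trials, so the probability that no trial succeeds is at most
$$(1-c/m)^{m^3}\le e^{-cm^2}\le\pi_T .$$

**Part 2:** If a scored reference stays in $\mathcal O$, its quantity $D$ from Lemma 5 is bounded by a constant. Expand the squared residual and apply (7). With probability at least $1-\pi_T$, every finite score in the epoch equals
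$$p\sigma^2+D+O(T^{-1/2}\log T).$$
A successful trial has a finite score and $D\le CT^{-2/3}$. Hence the selected trial has $D\le CT^{-1/2}\log T$.

Apply Lemma 5 to the selected reference. Then use Lemma 2(c) to pass from the window $T/2$ to the window $(5m^3+2)T$. At the time $t$ when the trials end, the reference $w$ satisfies
$$\Delta_{2T}(w,x_t)\le T^{-1/4}(\log T)^C\le T^{-1/5}.$$
By (11), the two final refinements reduce the error first to $T^{-1/3}$ and then to $CT^{-1/2}\log T$, on a window of length $4T$. Since $t_{i+2}=T^{1+o(1)}$, Lemma 2(c) gives
$$\Delta_{2t_{i+2}}(w_i,x_{t_i})\le T^{-1/2+o(1)} \tag{13}$$
with probability at least $1-\pi_T$.

**Part 3:** Let $t_{i+1}\le k<t_{i+2}$ and $S=k-t_i$, so that $k/2\le S\le k$ and $k=T^{1+o(1)}$. Put $Z_k=J_S(x_{t_i})\xi^\circ_{t_i,S}$. By (13), Lemma 4(a) applies with $\eta=S^{-9/20}$. On its event, the point (4) lies in $\mathcal O$. Since $1/6+9/20>3/5$, we obtain
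$$\Pr\big(\|\hat x_k-x_k-Z_k\|>k^{-3/5}\big)\le\pi_k. \tag{14}$$

We have $Z_k=MV$ for a deterministic matrix $M$ with $MM^\top=\Sigma_k$. The inequalities $K_SG_SK_S\preceq K_S\preceq G_S^{-1}$ give $\Sigma_k\preceq P_{\tau(k),k}$, so $\|M\|^2\le C/k$. Now (7), (14) and the Borel–Cantelli lemma prove (ii).

The error $\hat x_k-x_k$ is bounded, and $Z_k$ has bounded fourth moments. So (14) implies $\mathbb E\|\hat x_k-x_k-Z_k\|^2=O(k^{-6/5})$. As $\mathbb EZ_kZ_k^\top=\sigma^2\Sigma_k$, the Cauchy–Schwarz inequality gives (iii). ∎

We comment on the conditions and scope of the theorem.

- **Depth:** In [1], the number of iterations must offset the Lipschitz constant of $F$. Here the depth is logarithmic in the polynomial growth exponent, and it does not increase with the window.
- **Initialization:** No initial estimate or preconditioner is required, and the state need not vary slowly between samples.
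- **Scope:** The guarantees are asymptotic. The probability of a useful random draw may be exponentially small in $n$, so the transient may be long. Memory is counted in real numbers, and the counters have $O(\log k)$ bits.

## IV. Efficiency of the NPG Observer

On regular trajectories, neither the regularization in (2) nor the omission of the first $\tau(k)$ measurements has any asymptotic cost.

**Theorem 2.** Suppose Assumptions 1–2 hold and the trajectory is regular. Then Assumptions 3–4 hold after decreasing $\rho$, and $a=1$ is a growth exponent. Hence Theorem 1 applies with $d=3$. If $DF(x_k)$ is also invertible for $k<k_0$, then
$$\mathbb E\big[(\hat x_k-x_k)(\hat x_k-x_k)^\top\big]=\sigma^2P_{0,k}+o(1/k).$$
If, in addition, the block $\theta$ is present and $\sigma>0$, then
$$\frac{\mathbb E\|\hat x_k-x_k\|^2}{\sigma^2\operatorname{tr}P_{0,k}}\to1.$$

The invertibility condition is automatic when $F$ samples a differential equation.

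*Proof.* We verify the two assumptions and then compute the covariance.

**Part 1:** Let a tangent vector $\xi$ at $x_t$, $t\ge k_0$, have coordinates $(\theta,\omega,z)$. Put $\varrho_S=\|\theta\|+S\|\omega\|$. Linearizing (6) gives
$$\theta_j=\theta+jB\omega,\qquad \omega_j=\omega,\qquad \|z_j\|\le\mu^j\|z\|+C\varrho_S\qquad(j\le S).$$
As $B$ is injective, $\|\xi\|_{x_t,S}$ is comparable to $\varrho_S+\|z\|$. So the inequality in Lemma 1(c) holds with $a=1$.

Summing $G_N(x_{t+j})\succeq\Lambda^{-2}I$ along the tangent sequence gives
$$\xi^\top G_S(x_t)\xi\ge c\sum_{j\le S-N}\|J_j(x_t)\xi\|^2\ge c\big(S\varrho_S^2+\|z\|^2\big),\qquad S\ge N. \tag{15}$$
For the last step, the term $j=0$ controls $\|z\|^2$ and settles the case $S<2N$. For $S\ge2N$, also sum $\|\theta+jB\omega\|^2$. Since $\|J_S(x_t)\xi\|\le C(\varrho_S+\mu^S\|z\|)$, Assumption 3 follows.

**Part 2:** Rescale by setting $q=(\theta,S\omega)$. The first two equations of (6) become $q^+=q+S^{-1}f_{k,S}(q)$. Here $f_{k,S}(0)=0$, and $f_{k,S}$ is uniformly bounded in $C^2$ on a fixed ball.

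Regard $(q_j,z_j)$ as functions of the initial value $u=(q,z)$. At each step, $\|q_j\|$ and $\|Dq_j\|$ grow by a factor of at most $1+C/S$, and
$$\|D^2q_{j+1}\|\le(1+C/S)\|D^2q_j\|+(C/S)\|Dq_j\|^2 .$$
Also $\|z_{j+1}\|\le\mu\|z_j\|+C\|q_j\|$. Thus orbits from a smaller fixed ball $\mathcal B$ remain in the charts for $S$ steps. Along them, first $\|Dz_j\|$ and then $\|D^2z_j\|$ satisfy recursions of the form $s_{j+1}\le\mu s_j+C$.

Let $\Psi_S$ send $u\in\mathcal B$ to its trajectory segment of length $S$, in the original coordinates and with the sup norm. We have shown that $D\Psi_S$ and $D^2\Psi_S$ are uniformly bounded. Part 1 bounds $D\Psi_S(0)$ from below. After shrinking $\mathcal B$, there is therefore $c_1>0$, independent of $t$ and $S$, such that on $\mathcal B$
$$\|\Psi_S(u)-\Psi_S(u')\|\ge c_1\|u-u'\|,\qquad \|D\Psi_S(u)e\|\ge c_1\|e\|. \tag{16}$$

We claim that, for small $\rho$, any $w$ with $\Delta_S(w,x_t)\le2\rho$ has rescaled coordinates of norm at most $2\rho/c_1$. For $S=1$ the coordinates lie in $\mathcal B$, and (16) applies. Passing from $S-1$ to $S$ at most doubles their norm. They thus remain in $\mathcal B$, and (16) restores the bound.

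Both parts of Assumption 4 now follow from (16) and Taylor's formula
$$\Psi_S(u+e)=\Psi_S(u)+D\Psi_S(u)e+O(\|e\|^2),$$
because the vectors $D\Psi_S(u)e$ are exactly the tangent sequences at $w$.

**Part 3:** Let $t=\tau(k)$ and $S=k-t$, and evaluate all matrices at $x_t$. Fix a unit vector $e$ and put $\xi=G_S^{-1}J_S^\top e$. Then $\xi^\top G_S\xi=e^\top P_{t,k}e\le C/k$, so (15) gives $\varrho_S\le C/k$.

Split $\xi=\xi^{\rm n}+\xi^{\rm s}$, with coordinates $(\theta,\omega,0)$ and $(0,0,z)$. We have $\|J_j\xi^{\rm n}\|\le C\varrho_S$ and $\|J_j\xi^{\rm s}\|\le C\mu^j\|z\|$. Hence
$$c\|z\|^2\le(\xi^{\rm s})^\top G_S\xi^{\rm s}=e^\top J_S\xi^{\rm s}-(\xi^{\rm s})^\top G_S\xi^{\rm n}\le C\|z\|(\mu^S+\varrho_S).$$
It follows that
$$\|\xi\|_{x_t,S}\le C/k. \tag{17}$$

Let $\xi'=K_SJ_S^\top e$, so that $e^\top\Sigma_ke=\xi'^\top G_S\xi'$. With $\lambda=S^{2/3}$ we have $\xi-\xi'=\lambda K_SW_S\xi$. By (17),
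$$(\xi-\xi')^\top G_S(\xi-\xi')\le\lambda^2\xi^\top W_SK_SW_S\xi\le\lambda\,\xi^\top W_S\xi=O(k^{-4/3}\log k).$$
Therefore $\Sigma_k=P_{t,k}+o(1/k)$.

It remains to compare $P_{t,k}$ with $P_{0,k}$. Completing the square gives
$$e^\top P_{t,k}e=\max\Big\{2e^\top\zeta_k-\sum_{j=t}^{k-1}\|Dh(x_j)\zeta_j\|^2\Big\}, \tag{18}$$
where the maximum is over solutions of $\zeta_{j+1}=DF(x_j)\zeta_j$ on $[t,k]$. The maximizer is $\xi_j=J_{j-t}\xi$. Formula (18) shows at once that $P_{0,k}\preceq P_{t,k}$.

For the converse, take the solution $\zeta_j$ on $[k_0,k]$ whose $(\theta,\omega)$ components agree with those of $\xi_j$ for $j\ge t$, and whose $z$ component vanishes at $k_0$. Extend it back to time $0$ by invertibility. By (17) and Part 1, $\|\zeta_j\|\le C/k$ throughout, and $\|\zeta_j-\xi_j\|\le C\mu^{j-t}/k$ for $j\ge t$. Inserting this solution in the formula for $P_{0,k}$ gives
$$e^\top P_{0,k}e\ge e^\top P_{t,k}e-C(t+1)/k^2 .$$
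Since $t=o(k)$, Theorem 1(iii) yields the covariance formula.

Finally, if $\theta$ is present, a solution with $\theta\ne0$ and $\omega=0$ is bounded and stays away from zero. This gives $\|P_{0,k}\|\ge c/k$, and the last statement follows. ∎

**Relation with the Newton and IPG observers:** Tuning the step sizes of an exactly preconditioned IPG observer does not give such a result. Take $F(\theta,\omega)=(\theta+\omega,\omega)$, $h(x)=x$, $N=1$ and the regular trajectory $x_k=0$. An IPG preconditioner started at the exact inverse Jacobian $I$ stays there. With any deterministic step sizes, the observer is then the damped Newton observer
$$\hat x_k=(1-\delta_k)F\hat x_{k-1}+\delta_ky_k .$$
For an initial error $e\ne0$, this gives $\hat x_k=c_*F^ke+\sum_{j\le k}c_jF^{k-j}v_j$, with deterministic weights that sum to one. We have $\mathbb E\|F^lv_j\|^2=\sigma^2(2+l^2)$. For $\sigma>0$, the Cauchy–Schwarz inequality gives
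$$\mathbb E\|\hat x_k\|^2\ge\Big(\|F^ke\|^{-2}+\sigma^{-2}\sum_{l\ge0}\frac1{2+l^2}\Big)^{-1}.$$
This stays away from zero for every step-size schedule.

**Necessity of Assumption 3:** Some restriction on the dynamics is unavoidable, since Gaussian noise cannot be removed from hyperbolic chaotic orbits [28]. Under the curvature bound, Assumption 3 is forced by the rate we seek, even for estimators with unlimited memory and computation.

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold, and the noise is Gaussian with $\sigma>0$. Suppose there are $C',\rho'>0$ such that, for each $t\ge k_0$ and $S\ge N$, some estimator $\phi$ based on $S$ measurements satisfies
$$\mathbb E_w\|\phi-F^Sw\|^2\le C'/S$$
for every initial state $w$ with $\Delta_S(w,x_t)\le\rho'$. Then Assumption 3 holds.

*Proof.* Let $\Gamma_S$ be the larger of $1$ and $\sup\{j\|P_{t,t+j}\|:t\ge k_0,\ N\le j\le S\}$. It is finite by Assumptions 1–2. We show that it is bounded in $S$.

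Let $S$ be large and $s=\lfloor S/2\rfloor$. Take $\xi$ with $\xi^\top G_S(x_t)\xi=1$, and put $\xi_j=J_j(x_t)\xi$. The definition of $\Gamma_{S-1}$ and the bound on $DF$ give $\|\xi_j\|^2\le C\Gamma_{S-1}/S$ for $s\le j\le S$.

Put $\lambda^2=\min\{1,\sqrt S/\Gamma_{S-1}\}$, so that $\|\lambda\xi_s\|_{x_{t+s},S-s}^2\le CS^{-1/2}$. Assumption 4(ii) gives $w$ with
$$F^jw=x_{t+s+j}+\lambda\xi_{s+j}+O(S^{-1/2}),\qquad j\le S-s.$$
For large $S$, this segment is within $\rho'$ of the true one. The squared distance between the two output sequences is at most $2\lambda^2+C\le C$. By (8) and the hypothesis, applied at time $t+s$ with window $S-s$, we get $\|F^{S-s}w-x_{t+S}\|^2\le C/S$.

Hence $S\|\xi_S\|^2\le C/\lambda^2$, with $C$ independent of $\Gamma_{S-1}$. Taking the supremum over $t$ and $\xi$,
$$\Gamma_S\le\max\{\Gamma_{S-1},\ C,\ C\Gamma_{S-1}/\sqrt S\}.$$
For $S\ge C^2$ the third term is at most the first. So $\Gamma_S$ is bounded. ∎

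## V. Conclusion

For autonomous systems without process noise, a Newton-type observer with bounded memory and work can reject measurement noise of any level, provided Assumptions 1–4 hold. On observable regular trajectories of locally invertible systems, it asymptotically attains the Cramér–Rao bound for the whole record without storing that record. The main tool is a nested preconditioned step that turns a linear correction into a true trajectory. We have not treated inputs that cannot be replayed, or degenerate tori at which the curvature bound fails. Shortening the acquisition phase also remains open.

## References

[1] K. Chakrabarti and N. Chopra, "On convergence of the iteratively preconditioned gradient-descent (IPG) observer," arXiv preprint, May 2024.

[2] K. Chakrabarti and N. Chopra, "IPG observer: A Newton-type observer robust to measurement noise," *American Control Conference*, 2023.

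[3] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[4] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," arXiv:2105.02764.

[5] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217.

[6] A. Glushchenko and K. Lastochkin, "Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design," arXiv:2604.21384.

[7] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, vol. 51, 1991.

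[9] D. J. Sakrison, "Efficient recursive estimation of the parameters of a radar or radio astronomy target," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[10] V. Fabian, "On asymptotically efficient recursive estimation," *Ann. Statist.*, vol. 6, 1978.

[11] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[12] P.-Y. Massé and Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645.

[13] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," arXiv:1611.06173.

[14] A. Mittal, R. Grover, D. Kundu, and A. Mitra, "On efficient parameter estimation of elementary chirp model," preprint, IIT Kanpur.

[15] J. L. Junkins, M. R. Akella, and K. T. Alfriend, "Non-Gaussian error propagation in orbital mechanics," *J. Astronaut. Sci.*, vol. 44, 1996.

[16] D. M. Bates and D. G. Watts, "Relative curvature measures of nonlinearity," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

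[17] B. D. Tapley, B. E. Schutz, and G. H. Born, *Statistical Orbit Determination*. Elsevier, 2004.

[18] C. Pires, R. Vautard, and O. Talagrand, "On extending the limits of variational assimilation in nonlinear chaotic systems," *Tellus A*, vol. 48, 1996.

[19] M. K. Transtrum, B. B. Machta, and J. P. Sethna, "Geometry of nonlinear least squares with applications to sloppy models and optimization," *Phys. Rev. E*, vol. 83, 2011.

[20] J. Liu and D. H. Zhang, "Higher-order geometric updates for Levenberg–Marquardt method via Riemann normal coordinates," arXiv:2607.07623.

[21] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[22] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Springer, 1977.

[23] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[24] N. Fenichel, "Asymptotic stability with rate conditions, II," *Indiana Univ. Math. J.*, vol. 26, 1977.

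[25] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[26] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[27] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, vol. 8, 1972.

[28] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, 1999.
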